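# Smaller and Shallower ReLU Neural Networks for Exact Maximum Flow Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rectified linear units suffice to compute a maximum flow exactly from real arc capacities. For a directed graph with $n$ nodes and $m$ arcs, Hertrich and Sering constructed a neural network of size and depth $O(n^2m^2)$ and asked whether either bound can be lowered. We lower both at once, to size $O(n^2m\log n)$ and depth $O(n^2\log n)$. The construction has two parts. The first is a continuous variant of the push-relabel algorithm that finishes after $O(n^2)$ parallel steps. The second is a recursive method that performs each step with $O(m\log n)$ neurons on average, although the network never knows the label of any node.

## 1 Introduction

Feedforward neural networks with rectified linear units (NNs) compute exactly the continuous piecewise linear functions [1]. They are therefore a natural model of real computation in which affine maps and maxima are available, but branching on a comparison is not. Its resources are the number of hidden neurons (*size*), the number of layers (*depth*), and the largest number of neurons in a hidden layer (*width*).

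The Maximum Flow Problem is a good test of what the absence of branching costs. Its classical algorithms are guided by the residual network and by distance labels. Both can jump when a capacity changes from $0$ to $\varepsilon$, so an NN can maintain neither.

Hertrich and Sering [7] overcame this obstacle with a continuous relative of the Edmonds–Karp algorithm. It gives NNs of size and depth $O(n^2m^2)$ and constant width. They asked whether smaller networks exist, and whether parallelism can bring the depth down to a polynomial of lower degree. To our knowledge, theirs is still the best size bound in the literature.

### 1.1 Our Main Results

We answer both questions with one construction.

**Theorem 1.** *Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ arcs, and distinct nodes $s,t$. There is an NN of size $O(n^2m\log n)$, depth $O(n^2\log n)$, and width $O(m)$ that outputs a maximum $s$-$t$-flow for every vector of nonnegative real capacities. It has integer weights and biases and can be constructed from $G$ in polynomial time.*

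The size improves by a factor of $m/\log n$ and the depth by a factor of $m^2/\log n$. For dense graphs, the size drops from $O(n^6)$ to $O(n^4\log n)$ and the depth from $O(n^6)$ to $O(n^2\log n)$.

As in [7], connections may skip layers. Giving each neuron its own layer therefore yields constant width with size and depth $O(n^2m\log n)$.

### 1.2 Discussion of the Results

**Strongly Polynomial Time Algorithms.** The size of an NN does not count affine operations, but our algorithm uses only $O(n^2m\log n)$ of those as well. A branch-free algorithm thus comes within a logarithmic factor of the $O(n^2m)$ bounds for Dinic's algorithm [3] and the generic push-relabel algorithm [5]. We do not reach the $O(nm)$ bound that is possible with branching [11].

**Parallel Computation.** Our depth matches the $O(n^2\log n)$ parallel time of the algorithms of Shiloach and Vishkin [13] and of Goldberg and Tarjan [5]. With branching and randomization, depth $\tilde O(m)$ and work $\tilde O(nm)$ are possible [9].

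**General Simulations.** Kolman, Koreček, and Tiwary [10] recently showed that polynomial-time linear optimization over integral polytopes yields exact NNs of polynomial size. Concurrent results of Barez and of Black, Hertrich, Kober, Loho, and Stargalla are described in [10, Section 1.3]. These constructions repeatedly simulate Boolean circuits and aim at polynomiality. We know of no bound below $O(n^2m^2)$ for maximum flows derived from them, and we do not use them.

### 1.3 Further Related Work

Several of our ingredients come from earlier work.

- From [7] we take the idea of replacing a distance label by one real number for each possible label value, and of limiting greedy pushes by these numbers.
- Synchronous pulses, valid labelings, and a second stage that returns excess to the source come from [5, 13].
- Our recursion keeps only the data that can matter during the next $h$ steps. This follows the spirit of the oblivious Turing machine simulation of Pippenger and Fischer [12].

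Data-oblivious flow algorithms [2, 4] also have a fixed sequence of operations. However, they may compute comparison bits and select values with them, which is discontinuous. For exact NNs for regular matroids see [6], and for lower bounds on monotone networks see [8].

## 2 Algorithms and Proof Overview

Graphs have no loops or parallel arcs. We add missing reverse arcs with capacity $0$ and discard isolated nodes, so we may assume $2\le n\le m$. We write $z^+=\max\{0,z\}$.

Given capacities $\nu$, we store a flow as a vector with $x_{vw}=-x_{wv}\le\nu_{vw}$. The usual flow values are $x_{vw}^+$. An arc is *residual* if its remaining capacity $\nu_{vw}-x_{vw}$ is positive.

**The Main Routine.** Our subroutine $\mathrm{Drain}(c,\xi,t)$ receives capacities $c\ge0$ and an amount $\xi_v\ge0$ of *fluid* at each node of $U=V\setminus\{t\}$. Fluid that reaches $t$ disappears. The subroutine moves fluid until no node holding any has a residual path to $t$, and returns the net movement on each arc. We call it twice, the second time with $s$ as the sink.

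> **Algorithm 1: MaxFlow$(\nu)$**
> 1. Set $\xi_s=\sum_w\nu_{sw}$, and $\xi_v=0$ for $v\ne s,t$.
> 2. Compute $x=\mathrm{Drain}(\nu,\xi,t)$.
> 3. Set $\xi'_v=\sum_w x_{wv}$ for $v\ne s,t$, and $\xi'_t=0$.
> 4. Return $x+\mathrm{Drain}(\nu-x,\xi',s)$.

**Pulses.** A *cell* is a pair $(v,i)$ of a node and a *label* $i\in\mathbb Z$. For now we allow infinitely many cells. A *state* $X=(c,y,a)$ consists of residual capacities $c_{vw}$, the fluid $y_{v,i}$ in each cell, and the *room* $a_{v,i}$ of each cell. Informally, the room is an upper estimate of how much more fluid the cell can pass towards $t$. We always have $y_{t,i}=0$.

Let $M=1+\sum_e c_e$. In the initial state $X(0)$, the fluid is $y_{v,0}=\xi_v$ and zero elsewhere. Rooms at negative labels are zero. For $i\ge0$ we set
$$a_{t,i}=M,\qquad a_{v,i}=(3n)^iM\quad(v\in U).$$

In a *pulse*, every cell $(v,i)$ receives an *offer* $o_{vw,i}=\min\{c_{vw},a_{w,i-1}\}$ from each out-neighbor $w$. Let $w_1,\dots,w_r$ be these neighbors in a fixed order, and let $S_k$ be the sum of the first $k$ offers. The cell *pushes*
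$$f_{vw_k,i}=\min\{y_{v,i},S_k\}-\min\{y_{v,i},S_{k-1}\}\tag{1}$$
to $(w_k,i-1)$. It *lifts* the remainder $g_{v,i}=(y_{v,i}-S_r)^+$ to $(v,i+1)$.

We call $(f,g)$ the *record* of the pulse. The record of several pulses is the sum of their records. For any record we write
$$\mathrm{in}_{v,i}=\sum_w f_{wv,i+1},\qquad \mathrm{out}_{v,i}=\sum_w f_{vw,i}.$$

**Updating the State.** Throughout, $h$ is a power of two. Algorithm 2 applies the record of $h$ pulses to a state. It then tightens the rooms by *sweeps* in the style of Bellman–Ford.

> **Algorithm 2: Advance$_h((c,y,a),(f,g))$**
> 1. Set $\tilde c_{vw}=c_{vw}-\sum_i f_{vw,i}+\sum_i f_{wv,i}$ and $\gamma_{vw,i}=\big(\tilde c_{vw}-\sum_{j>i}f_{wv,j}\big)^+$.
> 2. For $v\in U$, set $\tilde y_{v,i}=y_{v,i}+\mathrm{in}_{v,i}-\mathrm{out}_{v,i}+g_{v,i-1}-g_{v,i}$.
> 3. For $v\in U$, set $a^\circ_{v,i}=\big(a_{v,i}-\sum_{j\le i}\mathrm{in}_{v,j}\big)^+$. Set $a^\circ_{t,i}=a_{t,i}$.
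> 4. For every $q\in h\mathbb Z$, perform a sweep. Start with $u^q_{v,q}=a^\circ_{v,q}$ for all $v$. For $i=q+1,\dots,q+2h-1$, set $u^q_{t,i}=a^\circ_{t,i}$ and, for $v\in U$,
> $$u^q_{v,i}=\min\Big\{a^\circ_{v,i},\ \Big(\sum_w\min\{\gamma_{vw,i},u^q_{w,i-1}\}+2n\,u^q_{v,i-1}-\tilde y_{v,i}-g_{v,i}\Big)^+\Big\}.$$
> 5. Set $\tilde a_{v,i}=u^q_{v,i}$ for $q+h\le i<q+2h$. Return $(\tilde c,\tilde y,\tilde a)$.

Pushes create capacity on reverse arcs, and this must not reopen exhausted cells. The definition of $\gamma$ hides the capacity created above label $i$. The term $2n\,u^q_{v,i-1}$ pays for the capacity created at the other labels.

> **Algorithm 3: Run$_h(X)$**
> 1. If $h=1$, return the record of one pulse on $X$.
> 2. Compute $r_1=\mathrm{Run}_{h/2}(X)$.
> 3. Compute $r_2=\mathrm{Run}_{h/2}(\mathrm{Advance}_{h/2}(X,r_1))$.
> 4. Return $r_1+r_2$.

The test in line 1 concerns a constant and disappears when the recursion is unrolled. Let $T$ be the least power of two with $T\ge6n^2$. Drain computes $(f,g)=\mathrm{Run}_T(X(0))$ and returns $x_{vw}=\sum_i(f_{vw,i}-f_{wv,i})$. Section 4.1 proves that this is correct.

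**Trimming and Folding.** Processing all labels in every pulse would be too expensive. We will see that the fluid at a node $v$ stays next to a slowly changing label $\ell(v)$. During $h$ pulses, only a window of $O(h)$ labels around $\ell(v)$ matters.

An NN cannot locate this window, since $\ell(v)$ depends discontinuously on the input. It can, however, erase everything outside the window by taking minima with a suitable mask $\mu$. Let $\Lambda=2T$.

> **Algorithm 4: Trim$_h(c,y,a)$**
> 1. For every $q\in h\mathbb Z$, let $J_q=\{q-4h,\dots,q+5h-1\}$ and set
> $$\eta^q_v=\sum_{j\in J_q}y_{v,j},\qquad \hat c^{\,q}_{vw}=\min\Big\{c_{vw},\sum_{j\in J_q}a_{w,j}\Big\}.$$
> 2. Repeat $4h$ times, simultaneously for all $q$ and $w$: $\ \eta^q_w\leftarrow\eta^q_w+\sum_v\min\{\hat c^{\,q}_{vw},\eta^q_v\}$.
> 3. Set $\mu_{v,i}=\Lambda^{4h}\eta^q_v$ for $q\le i<q+h$, and $\Gamma_{vw}=\sum_i\min\{\mu_{v,i},a_{w,i-1}\}$.
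> 4. Return $(\min\{c,(h+1)\Gamma\},\ y,\ \min\{a,\mu\})$, with entrywise minima.

In the *trimmed procedure*, every call $\mathrm{Run}_h(X)$ first replaces $X$ by $\mathrm{Trim}_h(X)$. Section 4.2 shows that this changes no push and no lift. Section 4.3 shows that, after trimming, labels can be stored modulo $O(h)$ without collisions. A call of length $h$ then costs $O(hm)$ neurons apart from its two subcalls. The total is $O(mT\log T)$.

## 3 Max-Affine Arithmetic Programs

We use the network model of [7]. Each hidden neuron applies $z\mapsto z^+$ to an affine function of the inputs and of neurons in earlier layers. The output layer is affine.

Hertrich and Sering describe such networks by *max-affine arithmetic programs*. We need only a special case of their translation into NNs. A *stage* is a set of minima or maxima of two terms, each term being affine in the inputs and in the results of earlier stages.

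**Proposition 2** (cf. [7]). *A program with $S$ stages of at most $W$ operations each, followed by an affine output map, can be implemented by an NN of depth at most $S+1$, width at most $W$, and size at most $SW$.*

*Proof.* Use one neuron per operation, by $\max\{\alpha,\beta\}=\alpha+(\beta-\alpha)^+$ and $\min\{\alpha,\beta\}=\alpha-(\alpha-\beta)^+$. The affine parts are absorbed into the weights of later neurons. ∎

## 4 Neural Networks for Maximum Flows

### 4.1 Analysis of the Subroutine

We call the untrimmed execution of $\mathrm{Run}_T(X(0))$ the *reference run*.

**Theorem 3.** *The reference run keeps all capacities nonnegative and pushes only along residual arcs. After its $T$ pulses, no node holding fluid has a residual path to $t$.*

The idea is that a cell from which fluid is lifted is exhausted forever. The difficulty is that a recursive call returns only its record and discards its rooms. We must show that the sweeps of its caller recover rooms that are at least as tight.

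Number the pulses $0,\dots,T-1$. Let $X(\tau)$ be the state on which pulse $\tau$ acts, and let $(f(\tau),g(\tau))$ be its record. If $h$ is the largest power of two dividing $\tau\ge1$, then $X(\tau)$ arises by applying $\mathrm{Advance}_h$ to $X(\tau-h)$ and the record of pulses $\tau-h,\dots,\tau-1$. The sweeps in this computation are the *sweeps at time $\tau$*. We define $X(T)$ by the same rule.

For an array $p$ indexed by cells, $p_i\in\mathbb R^V_{\ge0}$ denotes its slice at label $i$. In this subsection, the $t$-entry of a slice at label $i$ is always $a_{t,i}(0)$, and the following formulas apply to $v\in U$. Set
$$\gamma_{vw,i}(\tau)=\Big(c_{vw}(\tau)-\sum_{\omega<\tau}\sum_{j>i}f_{wv,j}(\omega)\Big)^+,\qquad z_{v,i}(\tau)=y_{v,i}(\tau)+\sum_{\omega<\tau}g_{v,i}(\omega),$$
and define the monotone maps
$$B_{\tau,i}(p_{i-1})_v=\sum_w\min\{\gamma_{vw,i}(\tau),p_{w,i-1}\}+2n\,p_{v,i-1},$$
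$$\Phi_{\tau,i}(p_{i-1})_v=\big(B_{\tau,i}(p_{i-1})_v-z_{v,i}(\tau)\big)^+,$$
$$(D_{\sigma,\tau}p)_{v,i}=\Big(p_{v,i}-\sum_{\sigma\le\omega<\tau}\sum_{j\le i}\mathrm{in}_{v,j}(\omega)\Big)^+.$$
Note that $D_{\omega,\tau}D_{\sigma,\omega}=D_{\sigma,\tau}$.

An array $p$ on an interval of labels is *stable at time $\tau$* if $p_i\ge\Phi_{\tau,i}(p_{i-1})$ whenever both slices are defined. Finally, let
$$b_{v,i}(\tau)=B_{\tau,i}(a_{i-1}(\tau))_v,\qquad d_\tau(v)=\inf\{i: a_{v,i}(\tau)+b_{v,i}(\tau)>0\},\qquad d_\tau(t)=0.$$

**Lemma 4.** *The following invariants hold for $0\le\tau\le T$.*

- **(I1)** *We have $c(\tau)\ge0$. If $y_{v,i}(\tau)>0$, then $i\le d_\tau(v)$. If fluid was lifted from $(v,i)$ before time $\tau$, then $i<d_\tau(v)$.*
- **(I2)** *The array $a(\tau)$ is stable at time $\tau$. Every sweep at time $\tau$ is stable at time $\tau$ and is at least $a(\tau)$ on its labels.*
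- **(I3)** *If $\tau\ge1$, then $a(\tau)\le D_{\tau-1,\tau}a(\tau-1)$ and $d_\tau\ge d_{\tau-1}$.*

*Proof.* At time $0$ we have $d_0=0$. Moreover, $b_{v,i}=0$ for $i\le0$ and $b_{v,i}\le3n(3n)^{i-1}M=a_{v,i}$ for $i\ge1$. So the invariants hold initially. We prepare the induction step with two claims.

**Claim 5.** *If the invariants hold up to time $\tau$, then the following hold at time $\tau$.*

- *(a) For $v\in U$, we have $b_{v,i}=\sum_w o_{vw,i}+2n\,a_{v,i-1}$, and $v$ pushes only from label $d_\tau(v)$.*
- *(b) The room $a_{v,i}$ is nondecreasing in $i$, and positive for $i>d_\tau(v)$.*
- *(c) Every residual arc $vw$ satisfies $d_\tau(v)\le d_\tau(w)+2$.*

*Proof of Claim 5.* (a) Suppose $a_{w,i-1}>0$. By (I1) and (I3), all earlier pushes of $w$ came from labels at most $d_\tau(w)\le i-1$. Hence $\gamma_{vw,i}(\tau)=c_{vw}(\tau)$, which gives the formula. A push from $(v,i)$ needs $y_{v,i}>0$ and $b_{v,i}>0$, so $i=d_\tau(v)$.

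(b) This is clear for $t$, so let $v\in U$ and $d=d_\tau(v)$. Rooms below $d$ vanish. For $i>d$ we have $z_{v,i}=0$ by (I1), so $a_{v,i}\ge b_{v,i}\ge2n\,a_{v,i-1}$ by (I2). Thus all rooms are nondecreasing in the label. By (a), so is $b$. It follows that $a_{v,d+1}\ge\max\{a_{v,d},b_{v,d}\}>0$.

(c) This is clear for $v=t$. Otherwise, (b) shows that the offer on $vw$ at label $d_\tau(w)+2$ is positive. ∎

**Claim 6.** *Suppose the invariants hold up to time $\tau$. Let $p_{i-1}\ge a_{i-1}(\tau)$ and $D=D_{\tau,\tau+1}$. Then*
$$B_{\tau+1,i}(Dp_{i-1})_v\le B_{\tau,i}(p_{i-1})_v-\mathrm{out}_{v,i}(\tau)\quad\text{and}\quad\Phi_{\tau+1,i}(Dp_{i-1})\le D\,\Phi_{\tau,i}(p_{i-1}).$$

*Proof of Claim 6.* Let $\varphi_{vw}=\sum_{j\le i}f_{vw,j}(\tau)$. By Claim 5(a), this sum has at most one nonzero term. If it has one, then $\varphi_{vw}\le a_{w,i-1}(\tau)$ by Claim 5(b), and hence $\gamma_{vw,i}(\tau)=c_{vw}(\tau)\ge\varphi_{vw}$. So in all cases $\varphi_{vw}\le\min\{\gamma_{vw,i}(\tau),p_{w,i-1}\}$. For $w\in U$ this implies
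$$\gamma_{vw,i}(\tau+1)\le\gamma_{vw,i}(\tau)-\varphi_{vw}+\varphi_{wv},\qquad (Dp)_{w,i-1}\le p_{w,i-1}-\varphi_{vw}.$$
Therefore the summand of $w$ in $B$ is at most its old value plus $\varphi_{wv}-\varphi_{vw}$.

The same holds for $w=t$. Indeed, $t$ never pushes, so its summand equals $c_{vt}<M$ for $i\ge1$. For $i\le0$, both the summand and $\varphi_{vt}$ vanish.

Next, $(Dp)_{v,i-1}\le p_{v,i-1}-\max_w\varphi_{wv}$, so the last term of $B$ falls by at least $2\sum_w\varphi_{wv}$. In total, $B$ falls by at least $\sum_w\varphi_{vw}+\sum_w\varphi_{wv}$. This proves the first inequality.

Finally, $z_{v,i}(\tau+1)\ge z_{v,i}(\tau)+\mathrm{in}_{v,i}(\tau)-\mathrm{out}_{v,i}(\tau)$. Hence $B-z$ falls by at least
$$\sum_w\varphi_{wv}+\mathrm{in}_{v,i}(\tau)=\sum_{j\le i}\mathrm{in}_{v,j}(\tau),$$
which proves the second. ∎

Now assume the invariants hold at all times before $\tau$. Repeated use of Claim 6 and (I3) gives, for $\omega<\tau$:
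$$\text{if $p\ge a(\omega)$ and $p$ is stable at time $\omega$, then $D_{\omega,\tau}p$ is stable at time $\tau$.}\tag{2}$$
Let $h$ be the largest power of two dividing $\tau$, and let $\sigma=\tau-h$. By (2), the array $a^\circ=D_{\sigma,\tau}a(\sigma)$ is stable at time $\tau$.

*Step 1: the sweeps satisfy $u^q_i=\Phi_{\tau,i}(u^q_{i-1})$.* We have $u^q\le a^\circ\le a(\sigma)$, and so $\Phi_{\tau,i}(u^q_{i-1})\le a^\circ_i$. If $i<d_\sigma(v)$, then $a^\circ_{v,i}=0$, and both sides vanish at $v$.

Otherwise, no fluid was lifted from $(v,i)$ before time $\sigma$, so the sweep subtracts exactly $z_{v,i}(\tau)$. Also, if $u^q_{w,i-1}>0$, then $w$ made no push from a label above $i-1$ before time $\sigma$. The sweep therefore uses the capacity $\gamma_{vw,i}(\tau)$ wherever it matters. The minimum with $a^\circ$ is redundant, and the identity follows.

*Step 2: proof of (I2).* Extend each sweep to all higher labels by iterating $\Phi$. It stays below the stable array $a^\circ$. In particular $u^{q-h}_q\le a^\circ_q=u^q_q$, so $u^{q-h}\le u^q$ on all labels from $q$ on. By line 5 of Algorithm 2, $u^q\ge a(\tau)$ on the labels $q,\dots,q+2h-1$. For $q+h\le i<q+2h$ we conclude
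$$a_i(\tau)=\Phi_{\tau,i}(u^q_{i-1})\ge\Phi_{\tau,i}(a_{i-1}(\tau)).$$

*Step 3: proof of (I3).* Fix $q\in h\mathbb Z$. For $0\le k\le\log_2h$, put $\sigma_k=\tau-h/2^k$ and $q_k=q+h-h/2^k$. We show by induction on $k$ that
$$u^q_j\le(D_{\sigma_k,\tau}a(\sigma_k))_j\qquad\text{for all }j\ge q_k.\tag{3}$$
For $k=0$ this says $u^q\le a^\circ$.

For the step, let $h'=h/2^{k+1}$, which is the largest power of two dividing $\sigma_{k+1}=\sigma_k+h'$. Let $j\ge q_{k+1}=q_k+h'$. Then $a_j(\sigma_{k+1})=p_j$ for a sweep $p$ at time $\sigma_{k+1}$. Since $h'$ divides $q_k$, this sweep starts at a label $q'\ge q_k$. Its first slice is $(D_{\sigma_k,\sigma_{k+1}}a(\sigma_k))_{q'}$.

By the induction hypothesis, $u^q\le D_{\sigma_{k+1},\tau}p$ at label $q'$. The right side is stable at time $\tau$, by (I2) and (2). By Step 1, the inequality therefore propagates up to label $j$. This proves (3).

The last case of (3) says that $u^q\le\bar a:=D_{\tau-1,\tau}a(\tau-1)$ on all labels from $q+h-1$ on. The array $\bar a$ is stable at time $\tau$ by (2). Hence, for every $i$,
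$$a_i(\tau)\le\Phi_{\tau,i}(\bar a_{i-1})\le\bar a_i.$$
In particular, both $a_{v,i}(\tau)$ and $b_{v,i}(\tau)$ are at most $B_{\tau,i}(\bar a_{i-1})_v$. Claim 6 now gives
$$\max\{a_{v,i}(\tau),b_{v,i}(\tau)\}\le b_{v,i}(\tau-1)-\mathrm{out}_{v,i}(\tau-1).\tag{4}$$
So $d_\tau\ge d_{\tau-1}$, and (I3) holds.

*Step 4: proof of (I1).* In this step, quantities without a time refer to time $\tau-1$. Each node pushes from at most one cell, so capacities stay nonnegative. We use the following rule:
$$\text{if } i\le d_{\tau-1}(v)\text{ and }y_{v,i}\ge b_{v,i},\text{ then }d_\tau(v)>i.\tag{5}$$
Indeed, in this situation $a_{v,i-1}=0$, so $b_{v,i}$ is the sum of the offers. Thus $\mathrm{out}_{v,i}=b_{v,i}$, and (4) applies.

Rule (5) covers every cell from which pulse $\tau-1$ lifts fluid, and (I3) covers earlier lifts. It remains to consider a push from $(v,i)$ to $(w,i-1)$ with $w\in U$, and to show $d_\tau(w)\ge i-1$.

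Here $i=d_{\tau-1}(v)$, so $b_{v,i-1}=0$. Since $c_{vw}>0$, this forces $a_{w,i-2}=0$. Claim 5(b) then gives $d_{\tau-1}(w)\ge i-2$. If the inequality is strict, we are done. If it is an equality, then $z_{w,i-2}=y_{w,i-2}$ by (I1), and stability gives $y_{w,i-2}\ge b_{w,i-2}$. Rule (5) yields $d_\tau(w)\ge i-1$. This completes the proof of Lemma 4. ∎

The labels $d_\tau$ may jump. For the rest of the analysis we use the slower labels
$$\ell_0(v)=0,\qquad\ell_{\tau+1}(v)=\min\{\ell_\tau(v)+1,\ d_{\tau+1}(v)\}.$$

**Lemma 7.** *The following hold at all times.*

- **(L1)** *We have $\ell_\tau\le\ell_{\tau+1}\le\ell_\tau+1$. If $a_{v,i}(\tau)>0$, then $i\ge\ell_\tau(v)$.*
- **(L2)** *If $y_{v,i}(\tau)>0$, then $i\in\{\ell_\tau(v)-1,\ell_\tau(v)\}$. Node $v$ pushes only from label $\ell_\tau(v)$.*
- **(L3)** *If $c_{vw}(\tau)>0$, then $\ell_\tau(v)\le\ell_\tau(w)+2$.*

*Proof.* (L1) follows from $\ell_\tau\le d_\tau\le d_{\tau+1}$. The second part of (L2) follows from the first, because a push label $i$ satisfies $i\le\ell_\tau(v)\le d_\tau(v)=i$. We prove the rest by induction. Time $0$ is clear.

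After a lift from $(v,i)$ we have $d_{\tau+1}(v)\ge i+1$, so $\ell_{\tau+1}(v)\in\{i+1,i+2\}$. For a push from $(v,i)$ to $(w,i-1)$, (L1) and (L3) give $i-2\le\ell_\tau(w)\le i-1$. If $w\in U$, then $d_{\tau+1}(w)\ge i-1$, so $\ell_{\tau+1}(w)\in\{i-1,i\}$. This proves (L2).

An arc $vw$ that is residual at time $\tau+1$ was residual at time $\tau$, or is the reverse of an arc just used for a push. In both cases $\ell_\tau(v)\le\ell_\tau(w)+2$. Together with Claim 5(c) at time $\tau+1$, this gives (L3). ∎

*Proof of Theorem 3.* The first assertion follows from (I1) and the definition of offers. Suppose that $y_{v,i}(T)>0$ and that $v$ has a residual path to $t$. By (L2) and (L3), $i\le2(n-1)$.

Tracing positive pushes and lifts backwards gives a sequence of $T$ moves from label $0$ to $(v,i)$. All its labels are nonnegative, because negative labels have no room. Hence at least $T/2$ of the moves are lifts.

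These lifts start in distinct cells. Indeed, after a lift from $(w,j)$, all rooms of $w$ up to label $j$ are zero forever, so the sequence cannot return to $(w,j)$.

Let $H$ be the largest label in the sequence. For each $j=H,H-1,\dots,i+1$, the last move leaving label $j$ is a push, and these pushes occur in this order. They start at distinct nodes, since the push label of a node never decreases. Thus $H\le i+n-1<3n$.

There are therefore fewer than $3n^2$ lifts, which contradicts $T\ge6n^2$. ∎

### 4.2 Analysis of Trimming

Consider a call that covers pulses $\sigma,\dots,\sigma+h-1$. We call $X'=(c',y(\sigma),a')$ a *substitute* for this call if

- $0\le c'\le c(\sigma)$ and $0\le a'\le a(\sigma)$, and
- every pulse of the untrimmed $\mathrm{Run}_h(X')$ has the same record as in the reference run.

Write $(c'(\tau),y(\tau),a'(\tau))$ for the states of $\mathrm{Run}_h(X')$. For a fixed record, Advance is monotone in capacities and rooms. Hence $c'(\tau)\le c(\tau)$ and $a'(\tau)\le a(\tau)$, so Lemma 7 applies to these states with the same labels $\ell_\tau$. Capacities stay nonnegative, because each node pushes from only one cell per pulse. It follows that the inputs of both subcalls are substitutes for those subcalls. Note also that no room or sweep value in this run exceeds the corresponding entry of $a'$.

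**Theorem 8.** *If $X'$ is a substitute, then so is $X''=\mathrm{Trim}_h(X')$. The mask satisfies*
$$\mu_{v,i}\ge\sum_{\sigma\le\tau<\sigma+h}y_{v,i}(\tau).\tag{6}$$

By induction on $h$, this shows that the trimmed procedure has the same records as the reference run, and that each of its calls receives a substitute.

The idea of the proof is that a room matters only up to the amount of fluid that can get near its cell. We define this demand, show that the mask covers it, and check that the two runs agree up to the demand.

*Proof of Theorem 8.* For $\sigma\le\tau<\sigma+h$, consider walks on cells with two kinds of moves. A *vertical* move $(v,i)\to(v,i\pm1)$ has infinite capacity. A *diagonal* move $(v,i)\to(w,i-1)$, for $vw\in E$, has capacity
$$\kappa_\tau(vw,i)=\min\Big\{\Big(c'_{vw}(\tau)-\sum_{\omega<\tau}\sum_{j>i}f_{wv,j}(\omega)\Big)^+,\ a'_{w,i-1}\Big\}.$$

By an *arc term* for $(vw,i)$ at time $\tau$ we mean either the offer $o_{vw,i}$ of pulse $\tau$ or a summand $\min\{\gamma_{vw,i},u^q_{w,i-1}\}$ of a sweep at time $\tau$. In the run on $X'$, every such term is at most $\kappa_\tau(vw,i)$. This follows as in Claim 5(a) and Step 1: positive room at $(w,i-1)$ at some time means that $w$ has not yet pushed from a higher label.

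The *supply* of $(v,i)$ at time $\tau$ is $\max_{\sigma\le\omega\le\tau}y_{v,i}(\omega)$. The *value* of a walk is the minimum of the supply of its first cell and the capacities of its moves. Let $\rho^k_\tau(v,i)$ be the largest value of a walk with at most $k$ moves that ends in $(v,i)$, and put
$$R^k_\tau=\Lambda^k\rho^k_\tau.$$
Both quantities are nondecreasing in $k$.

By Lemma 7, the difference $i-\ell_\tau(v)$ is at most $0$ at cells of positive supply. It grows by at most $1$ along each move of positive capacity. Hence
$$\rho^k_\tau(v,i)>0\quad\Longrightarrow\quad i\le\ell_\tau(v)+k.\tag{7}$$

**Claim 9.** *We have $R^k_{\tau+1}\le R^{k+1}_\tau$. Moreover, $R^k_\tau\le\mu$ whenever $k+\tau-\sigma\le4h$.*

*Proof of Claim 9.* Take a walk of value $\theta>0$ at time $\tau+1$. We construct a walk at time $\tau$ with the same end, at most one more move, and value at least $\theta/n$. This proves the first statement, since $n\le\Lambda$.

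Suppose some move has capacity below $\theta/2$ at time $\tau$. Let the last such move be the $r$-th one, from $(v,i)$ to $(w,i-1)$. Then pulse $\tau$ pushed more than $\theta/2$ along $wv$, from the label $j=\ell_\tau(w)\le i$. By (7) at time $\tau+1$, we have $i-1\le j+1+r$. So we can replace the first $r$ moves by at most $r+1$ vertical moves starting in $(w,j)$, whose supply exceeds $\theta/2$.

Otherwise all moves have capacity at least $\theta/2$ at time $\tau$. If the first cell already had supply at least $\theta$, we keep the walk. If not, this cell received at least $\theta$ in pulse $\tau$, through one lift and at most $n-1$ pushes. We prepend a move that carried at least $\theta/n$.

For the second statement it now suffices to show $R^{4h}_\sigma\le\mu$. Let $q\le i<q+h$ with $q\in h\mathbb Z$. A walk of at most $4h$ moves ending at label $i$ uses only labels in $J_q$. Its supply is thus at most the initial $\eta^q$ of its first node, and its diagonal moves have capacity at most $\hat c^{\,q}$. By induction on $r$, after $r$ rounds of Algorithm 4 the entry of $\eta^q$ at the node reached after $r$ moves is at least the value of the walk. Entries of $\eta^q$ never decrease, so the claim follows. ∎

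The right side of (6) is at most $h\,\rho^0_{\sigma+h-1}(v,i)\le R^1_{\sigma+h-1}(v,i)$. So Claim 9 proves (6).

We now compare the untrimmed runs on $X'$ and $X''$, marking their quantities with one and two primes. As long as the records agree, monotonicity gives $p''\le p'$ for every capacity, room, and sweep value. We call a pair $p',p''$ of rooms or sweep values at cell $(v,i)$ *$k$-accurate at time $\tau$* if
$$p''\ge\min\{p',R^k_\tau(v,i)\}.$$

**Claim 10.** *Suppose the records agree before time $\tau$, and $k+1+\tau-\sigma\le4h$. Let $\min\{\gamma',p'\}$ and $\min\{\gamma'',p''\}$ be corresponding arc terms for $(vw,i)$ at time $\tau$, where $\gamma',\gamma''$ are the capacities. If $p',p''$ are $(k+1)$-accurate at time $\tau$, then*
$$\min\{\gamma'',p''\}\ge\min\{\gamma',p',\Theta\},\qquad\text{where }\Theta=\Lambda^{k+1}\rho^k_\tau(v,i).$$

*Proof of Claim 10.* Let $\theta$ be the right side. Extending a walk by one diagonal move shows
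$$\theta\le\min\{\kappa_\tau(vw,i),\Theta\}\le R^{k+1}_\tau(w,i-1).$$
Hence $p''\ge\theta$.

If trimming did not reduce the capacity of $vw$, then $\gamma''=\gamma'\ge\theta$. Otherwise, the trimmed capacity is $(h+1)\Gamma_{vw}$. Each pulse pushes along $vw$ from a single label $j$, and by (6) it pushes at most $\min\{\mu_{v,j},a'_{w,j-1}\}\le\Gamma_{vw}$. So even without counting reverse pushes, $\gamma''\ge\Gamma_{vw}\ge\min\{\mu_{v,i},a'_{w,i-1}\}$. This is at least $\theta$, because $\Theta\le\mu_{v,i}$ by Claim 9 and $p'\le a'_{w,i-1}$. ∎

**Claim 11.** *Let $k(\tau)=4(\sigma+h-\tau)$. For $\sigma\le\tau<\sigma+h$, the rooms $a'(\tau),a''(\tau)$ are $k(\tau)$-accurate at time $\tau$, and pulse $\tau$ has the same record in both runs.*

*Proof of Claim 11.* We use induction on $\tau$. First note that accuracy implies agreement of the pulse. By Claim 10 with $k=0$, the offers satisfy $o'\ge o''\ge\min\{o',y_{v,i}(\tau)\}$. So all minima in (1) are the same in both runs.

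Accuracy at time $\sigma$ follows from Claim 9. For $\tau>\sigma$, let $h'$ be the largest power of two dividing $\tau$. Put $\sigma'=\tau-h'\ge\sigma$ and $K=k(\tau)+2h'$, so that $k(\sigma')=K+2h'$. We follow the execution of $\mathrm{Advance}_{h'}$.

*The arrays $a^\circ$ are $K$-accurate at time $\tau$.* Fix a cell $(v,i)$, and let $\delta$ be the amount subtracted from its room in line 3, with $\delta=0$ for $v=t$. We may assume $\rho^K_\tau(v,i)>0$, so $i\le\ell_\tau(v)+K$ by (7).

By (L1) and (L2), each of the $h'$ pulses pushes into $v\in U$ at no more than two labels, and these labels are at least $\ell_\tau(v)-h'$. So each cell that contributes to $\delta$ is within $K+h'$ vertical moves of $(v,i)$. Its inflow in one pulse is at most its supply at time $\tau$. This gives $\delta\le2h'\rho^{K+h'}_\tau(v,i)$. Since $2h'\le T=\Lambda/2$, Claim 9 yields
$$R^K_\tau(v,i)+\delta\le R^{K+h'}_\tau(v,i)\le R^{k(\sigma')}_{\sigma'}(v,i).$$
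The assertion follows from accuracy at time $\sigma'$.

*Each sweep step loses at most one unit of accuracy.* Suppose the sweep values at label $i-1$ are $(k+1)$-accurate, where $0\le k<K$. Then $k+1+\tau-\sigma\le4h$, because $h'\le\tau-\sigma$. So Claim 10 applies.

For $v\in U$, each arc term in the run on $X''$ is therefore at least the minimum of its counterpart and $\Theta$. The same holds for the term $2n\,u^q_{v,i-1}$, since a vertical move gives $\Theta\le R^{k+1}_\tau(v,i-1)$. Hence it also holds for the sum of these terms.

The amount subtracted from this sum is at most $(h'+1)\rho^0_\tau(v,i)$. As $h'+1\le\Lambda/2$, this is at most $\Theta-R^k_\tau(v,i)$. The result is thus $k$-accurate, and remains so after taking the positive part and the minimum with $a^\circ$. At $t$, the sweep just copies $a^\circ$.

A sweep has fewer than $2h'$ steps. So the new rooms are $(K-2h')$-accurate, and $K-2h'=k(\tau)$. ∎

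Claim 11 shows that $X''$ is a substitute, which proves Theorem 8. ∎

### 4.3 Folding the Labels

**Lemma 12.** *Consider a call of the trimmed procedure that has length $h$ and starts at time $\sigma$. Write $\ell=\ell_\sigma$.*

- *(a) In every round of its trimming, $\eta^q_v>0$ implies $|q-\ell(v)|\le12h$. Hence $\mu_{v,i}>0$ implies $|i-\ell(v)|\le13h$.*
- *(b) From the end of the trimming until the call returns, all positive fluid, rooms, and sweep values at $v$ have labels within $13h$ of $\ell(v)$. During this time, every arc $vw$ of positive capacity satisfies $|\ell(v)-\ell(w)|\le13h$.*

*Proof.* The input is a substitute, so Lemma 7 applies.

(a) If $\eta^q_v>0$, then $v$ can be reached by at most $4h$ residual arcs from a node with fluid at a label in $J_q$. By (L2) and (L3), $\ell(v)\ge q-4h-8h$. Moreover, $v$ itself has fluid or room at a label in $J_q$. By (L1) and (L2), $\ell(v)\le q+5h$.

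(b) Rooms and sweep values are at most $\mu$, and so is the fluid by (6). If $vw$ has positive capacity directly after trimming, then $\Gamma_{vw}>0$. So $\mu_{v,i}>0$ and $a_{w,i-1}>0$ for some $i$, which gives $\ell(w)\le\ell(v)+13h$. Also $\ell(v)\le\ell(w)+2$ by (L3). Later, an arc can gain capacity only if its reverse has positive capacity, so the bound persists. ∎

**Theorem 13.** *Drain can be computed by a program with $O(n^2\log n)$ stages of $O(m)$ operations each.*

*Proof.* The *fold with period $P$* of a finitely supported array $(\alpha_i)_{i\in\mathbb Z}$ is the periodic array $\bar\alpha_i=\sum_{k\in\mathbb Z}\alpha_{i+kP}$. It is stored in $P$ variables. We use two facts.

1. Folding commutes with linear combinations and with shifts of labels. If $h$ divides $P$, it also commutes with restriction to a residue class modulo $h$. The sum over all labels becomes the sum over one period.
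2. Let $\psi(0,\dots,0)=0$, and suppose all its argument arrays vanish outside a common interval of at most $P$ labels. Then folding commutes with applying $\psi$ entrywise. Indeed, each residue class modulo $P$ contains at most one label at which some argument is nonzero.

The position of the interval in fact 2 need not be known.

*The program.* Let $C$ be a sufficiently large constant power of two. A call of length $h<T$ receives the capacities and the folds of $y$ and $a$ with period $2Ch$. It proceeds as follows.

- It evaluates the formulas of $\mathrm{Trim}_h$ on these periodic arrays.
- It reduces the period of $y$ and $a$ to $Ch$ by adding the two halves.
- It evaluates Algorithm 3 with period $Ch$. This is the input period that its subcalls expect.
- It restores period $2Ch$ for its record, by returning $\min\{\bar f_{vw,i},\bar\mu_{v,i}\}$ and $\min\{\bar g_{v,i},\bar\mu_{v,i}\}$. Here $\bar f$ and $\bar g$ have period $Ch$, while $\bar\mu$ has period $2Ch$.

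Sums over all labels are taken over one period. In Advance, the sums over $j\le i$ and $j>i$ are restricted to $|j-i|\le27h$. In the unfolded computation this restriction changes nothing. These sums matter only where $a_{v,i}>0$ or $u^q_{w,i-1}>0$, respectively, and there the omitted terms vanish by Lemma 12(b).

The top call performs its trimming without folding. All fluid is then at label $0$, so only the nine values of $q$ with $0\in J_q$ contribute. They involve $O(T)$ labels. The call then folds with period $CT$ and proceeds as above. It need not restore a period, since Drain uses only sums over all labels.

*Correctness.* We show, along the execution, that the program computes the folds of the arrays of the trimmed procedure. Fix a call of length $h$. The operations carried out with period $Ch$ within it are its pulse or its Advance, and the trimming of its two subcalls. Fact 1 covers the linear ones.

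Every nonlinear operation applies, entrywise, a function that vanishes when its label-indexed arguments do. The function may depend on a nonnegative capacity. For this purpose we treat a sweep summand $\min\{(\tilde c_{vw}-\sum_j f_{wv,j})^+,u^q_{w,i-1}\}$ as one operation. For each fixed step of a sweep or round of trimming, we regard $u^q$ and $\eta^q$ as arrays indexed by $q$.

If an arc has capacity zero, then its offers, its sweep summands, its values $\hat c^{\,q}$, and its trimmed capacity are zero in both versions. Every other operation involves one node, or the two ends of an arc of positive capacity. Its arguments are built by linear combinations and shifts of $O(h)$ labels from arrays covered by Lemma 12. We apply that lemma to the call and to its subcalls, whose labels $\ell$ differ by at most $h$. It follows that the arguments vanish outside a common interval of $O(h)$ labels, with a constant independent of $C$. For large $C$, fact 2 applies.

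It remains to check the restoration of the period. By (6), $f_{vw,i}$ and $g_{v,i}$ are at most $\mu_{v,i}$. By Lemma 12(a), the mask at $v$ vanishes outside an interval of $26h+1\le Ch$ labels. If $\bar\mu_{v,i}>0$, then $i$ is congruent modulo $2Ch$ to a label $i'$ in this interval, and the minima return $f_{vw,i'}$ and $g_{v,i'}$. Otherwise they return $0$. In both cases, these are the entries of the folds with period $2Ch$.

*Complexity.* A call of length $h$ stores $O(h)$ labels and therefore $O(1)$ values of $q$. Its trimming has $4h$ rounds and its sweeps have fewer than $h$ steps. Each round or step takes $O(1)$ stages of $O(m)$ operations. The remaining work takes $O(1)$ such stages per stored label. So the call uses $O(h)$ stages apart from its subcalls.

There are $T/h$ calls for each of the $1+\log_2T$ lengths $h$. The total number of stages is $O(T\log T)=O(n^2\log n)$. ∎

If partial sums are computed as prefix sums, a call also uses only $O(hm)$ additions and multiplications by constants apart from its subcalls. This gives the operation count mentioned in Section 1.2.

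### 4.4 Analysis of the Main Routine

**Theorem 14.** *Algorithm 1 returns a maximum $s$-$t$-flow.*

*Proof.* After the first call of Drain, let $Z$ be the set of nodes without a residual path to $t$. No residual arc leaves $Z$, and by Theorem 3 all remaining fluid lies in $Z$.

We have $s\in Z$. This is clear if $s$ still holds fluid. If it does not, its net outflow is $\sum_w\nu_{sw}$, so no residual arc leaves $s$.

The second call starts with fluid only in $Z$ and pushes only along residual arcs. It therefore changes only arcs inside $Z$, and at the end there is still no residual arc leaving $Z$.

The resulting vector respects the capacities, and every node other than $s$ has nonnegative net inflow. By flow decomposition, a node $v\ne s,t$ with positive net inflow would have a residual path to $s$. Its net inflow is the fluid it holds after the second call, so Theorem 3 rules this out.

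The result is thus a feasible flow. It saturates the $s$-$t$-cut given by $Z$, so it is maximum. ∎

*Proof of Theorem 1.* By Theorems 13 and 14, a program with $O(n^2\log n)$ stages of $O(m)$ operations computes a maximum flow. One more stage computes the values $x_{vw}^+$. Proposition 2 gives the claimed size, depth, and width.

The program can be written down in polynomial time, and its constants are integers with $O(n^2\log n)$ bits. The weights and biases of the NN arise by composing polynomially many of its affine maps. They are therefore integers and can be computed in polynomial time. ∎

## 5 Future Research

The logarithmic factor in Theorem 1 arises because all levels of the recursion cost the same. Can it be removed? A larger step would be size $O(n^3)$, or even $\tilde O(nm)$. Within our approach this would require far fewer pulses, or pulses that do not touch every arc.

It is also natural to ask whether near-linear depth is possible at comparable size. Finally, trimming and folding rely mainly on labels that change slowly and drop by a bounded amount along residual arcs. They may therefore help to turn other label-based algorithms into small networks.

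## References

[1] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[2] M. Blanton, A. Steele, M. Alisagari. Data-oblivious graph algorithms for secure computation and outsourcing. ASIA CCS, 2013.

[3] E. A. Dinic. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Mathematics Doklady* 11:1277–1280, 1970.

[4] V. Ehrmanntraut, U. Meyer. Privacy-preserving breadth-first-search and maximal-flow. Cryptology ePrint Archive 2024/1420.

[5] A. V. Goldberg, R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM* 35(4):921–940, 1988.

[6] C. Hertrich, S. Kober, G. Loho. Arithmetic circuits and neural networks for regular matroids. arXiv:2511.02406.

[7] C. Hertrich, L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. *Mathematical Programming* 210:377–406, 2025. arXiv:2102.06635.

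[8] C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

[9] A. Karczmarz, P. Pilarski. Strongly polynomial parallel maximum flow revisited. arXiv:2608.12171.

[10] P. Kolman, M. Koreček, H. R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167.

[11] J. B. Orlin. Max flows in $O(nm)$ time, or better. STOC, 765–774, 2013.

[12] N. Pippenger, M. J. Fischer. Relations among complexity measures. *Journal of the ACM* 26(2):361–381, 1979.

[13] Y. Shiloach, U. Vishkin. An $O(n^2\log n)$ parallel max-flow algorithm. *Journal of Algorithms* 3(2):128–146, 1982.
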